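# Learning Arbitrary-scale Super-Resolution of Band-limited Isotropic Images from Low-Resolution Data Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotation symmetry has been proposed as a remedy for the ill-posedness of arbitrary-scale image super-resolution (ASISR). We determine how much information it supplies for random images band-limited to $s$ times the Nyquist frequency, with $s$ arbitrary. First, a rotation-invariant image law with sub-exponential marginals is determined by the law of its low-resolution (LR) images. For a known compactly supported downsampling kernel, this holds exactly when the frequency response vanishes on no whole circle about the origin in the band. Box and bicubic kernels qualify for every $s$. For bounded images, the Bayes risk of ASISR can then be attained asymptotically without high-resolution data. Second, no finite rotation group suffices. For $s>1$ and kernels with quarter-turn symmetry, LR-only learning has a worst-case error floor that does not depend on the number of orientations. Third, under point sampling of stationary isotropic images with bounded fourth moment, learning the best local linear upsampler with bounded weights to a small fixed accuracy takes
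$$\exp\Big(\Big(\frac{\pi^2}{2\sqrt2\,\kappa}+o(1)\Big)s^2\sqrt{\log s}\Big)$$
pixels in the worst case, where $\kappa$ is the Landau–Ramanujan constant.

**Index Terms.** Arbitrary-scale super-resolution, rotation symmetry, aliasing, identifiability, sample complexity.

## 1 Introduction

Arbitrary-scale image super-resolution maps an LR image to a function on the plane, which can then be read at any magnification [2]. The task is severely ill-posed. Sampling folds many frequencies onto one, so fine stripes may reappear with the wrong period and direction. A network resolves this ambiguity by using the distribution of continuous images, which it normally learns from high-resolution (HR) examples.

Xie, Fu, Xu and Meng [1] argue that rotation symmetry should relieve this ill-posedness, because a pattern recurs in many orientations. They construct ASISR networks adapted to the group $C_t$ of $t$ rotations and bound their equivariance error. Such bounds show that a network treats orientations consistently. They leave open whether the symmetry restores any of the information that sampling removed.

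The existing theory is discouraging. Roto-translation invariance cannot recover frequencies removed by an ideal low-pass filter [7]. The positive identification results for compact groups in [6] concern low-dimensional signal sets and generic measurement operators. There is also a geometric obstacle: no rotated or shifted pixel grid contains two points less than one pixel apart. The joint statistics that ASISR needs are therefore never observed in any orientation.

We show that aliased samples of band-limited images nevertheless determine these statistics. The contributions are as follows.

(1) We characterize the compactly supported kernels for which LR statistics identify every band-limited, rotation-invariant image law with sub-exponential marginals (Theorem 1). The bandwidth is arbitrary. No sparsity, Gaussianity or scale invariance is assumed.

(2) For these kernels and bounded images, we give an LR-only learning rule whose risk converges to the supervised Bayes risk (Corollary 1).

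(3) We show that $C_t$-invariance cannot replace full rotation invariance. Beyond the Nyquist frequency, and for kernels with quarter-turn symmetry, the worst-case gap to the Bayes risk stays bounded below as $t\to\infty$ (Theorem 2).

(4) For point sampling, stationary isotropic images and local linear upsamplers, we find the logarithm of the minimax sample size, including its leading constant (Theorem 3).

Sec. 2 reviews earlier work, Sec. 3 states the results, and Sec. 4 discusses their limits. Complete proofs are in the supplementary material.

## 2 Related Work

### 2.1 ASISR and Rotation Equivariant Networks

LIIF [2] combines an encoder with a local implicit function. The networks of [1] make both parts equivariant, building on group convolutions [3]. The relation between data symmetry and the equivariance of restoration networks is studied further in [4]. Our results concern the information in the data and do not depend on an architecture.

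### 2.2 Learning from Incomplete Measurements

Equivariant imaging [5] uses invariance of the signal distribution in place of ground truth; see [8] for a recent survey. Tachella, Chen and Davies [6] prove identification of low-dimensional signal sets under cyclic groups for almost every operator. They also observe that finitely many incomplete operators cannot identify arbitrary distributions, and they leave sample complexity open. Guarantees of Cramér–Wold type [9] use all one-dimensional projections, which rotated grids do not provide.

Scanvic et al. [7] prove that roto-translation invariance is insufficient for band-limiting filters, and use scale invariance instead. Theorem 1 shows that this obstruction disappears, for band-limited images, under the compactly supported kernels used in practice. Bendory et al. [10] show that the resolution of one generic signal can be roughly squared from randomly shifted, downsampled copies. Lattice interpolation of random fields with known spectrum is analyzed in [11].

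### 2.3 Mathematical Tools

A nonzero radial function of exponential type cannot vanish at all nonzero points of $\mathbb Z^2$. This fact is familiar from the Steinhaus problem and from approximation theory [12], [13], [14]. It already yields the case of Theorem 1 for second moments of stationary fields under point sampling.

Lemma 1 below is a multi-degree version of Yomdin's discrete Remez inequality [15]. Theorem 2 uses the elementary additive form of secret sharing [19]. Theorem 3 builds on the growth of polynomials bounded at equally spaced points, studied by Coppersmith and Rivlin [16], and uses Rakhmanov's constrained equilibrium measure [17].

## 3 Identifiability Framework for ASISR

### 3.1 Preliminary Knowledge

We use $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$ and unit pixel spacing. Put $\tau=\pi s$ and $B_\tau=\{|\xi|\le\tau\}$. Rotation by $\theta$ is denoted by $R_\theta$, and $J=R_{\pi/2}$.

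**Image model.** A *model with factor $s$* is the law of a random continuous function $f:\mathbb R^2\to\mathbb R$ with two properties. Almost surely, $f$ has at most polynomial growth and its spectrum lies in $B_\tau$. Moreover, for some $C$,
$$\sup_x\mathbb E|f(x)|^k\le(Ck)^k\qquad(k\ge1).\tag{1}$$
The model is *bounded* if $|f|\le1$ almost surely. It is *isotropic*, *$C_t$-invariant* or *stationary* if it is invariant under all rotations about the origin, under $R_{2\pi/t}$, or under all translations, respectively.

**Degradation.** The known kernel $a$ is a finite real measure with compact support. The LR image is
$$I_n=(a*f)(n),\qquad n\in\mathbb Z^2 .$$

**Risk.** An upsampler is a measurable map $(I,x)\mapsto\Phi(I)(x)$. Its risk over one pixel is
$$\mathcal R(\Phi)=\mathbb E\int_{[0,1]^2}|\Phi(I)(x)-f(x)|^2dx .$$
The Bayes risk is $\mathcal R^*=\inf_\Phi\mathcal R(\Phi)$.

### 3.2 Analysis for the Full Rotation Group

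**Theorem 1.** *For any $s>0$, the following are equivalent.*

*(i) For no $\rho\in[0,\tau]$ does $\hat a$ vanish identically on $\{|\xi|=\rho\}$.*

*(ii) Among isotropic models with factor $s$, a model is determined by the moments $\mathbb E[I_{n_1}\cdots I_{n_k}]$, where $k\ge1$ and $n_1,\dots,n_k\in\mathbb Z^2$ are distinct.*

*(iii) Among isotropic models with factor $s$, a model is determined by the law of $I$.*

An individual image generally remains ambiguous. What is recovered is its distribution, and this suffices for optimal reconstruction.

**Corollary 1.** *Assume (i). There is a rule that maps finite crops of $N$ independent LR images to an upsampler $\hat\Phi_N$, with crop size growing in $N$, such that $\mathbb E\,\mathcal R(\hat\Phi_N)\to\mathcal R^*$ for every bounded isotropic model with factor $s$.*

### 3.3 Analysis for Finite Rotation Groups

One might expect $C_t$-invariance to give Corollary 1 up to an error that tends to zero as $t\to\infty$. It does not.

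**Theorem 2.** *Let $s>1$, and let $a\ne0$ be invariant under quarter turns. There is $c=c(s,a)>0$ with the following property. For every $t\ge1$ and $\varepsilon>0$, there are two bounded, stationary, $C_t$-invariant models with factor $s$ such that:*

- *their LR images have the same law;*
- *both Bayes risks are at most $\varepsilon$;*
- *the two risks of every upsampler satisfy $\mathcal R_0(\Phi)+\mathcal R_1(\Phi)\ge2c$.*

Thus any LR-only learner has expected risk at least $c$ on one of the two models, even with unlimited data. The theorem concerns what an assumed symmetry can guarantee. It does not restrict equivariant networks trained on HR data.

### 3.4 Sample Complexity Analysis

Now let $a$ be point sampling. Let $\mathcal T_s$ be the class of stationary isotropic models with factor $s$ and $\mathbb Ef(0)^4\le3$. Fix a finite receptive field $\Omega\subset\mathbb Z^2$ containing $0$. Excess risk is measured against the best upsampler of the form
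$$\Phi_w(I)(x)=\sum_{n\in\Omega}w_n(x)I_n,\qquad\|w(x)\|_2\le2.\tag{2}$$
A learner reads pixels at positions chosen in advance from independent LR images, and outputs an upsampler that uses only the pixels in $\Omega$. Let $N(s,\varepsilon)$ be the least total number of pixels with which some learner has expected excess risk at most $\varepsilon$ throughout $\mathcal T_s$.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that, for fixed $\Omega$ and fixed $0<\varepsilon\le\varepsilon_0$,*
$$\lim_{s\to\infty}\frac{\log N(s,\varepsilon)}{s^2\sqrt{\log s}}=\frac{\pi^2}{2\sqrt2\,\kappa}\approx4.57,$$
*where $\kappa=0.7642\ldots$ is the Landau–Ramanujan constant. The lower bound already holds for Gaussian models.*

In this setting, the largest factor that $N$ pixels can support is therefore
$$s\sim\frac{2\sqrt\kappa}{\pi}\,\frac{(\log N)^{1/2}}{(\log\log N)^{1/4}} .$$
The constant $\kappa$ enters because squared distances between pixels are sums of two squares.

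### 3.5 Typical Examples

**Box, bicubic and Lanczos kernels.** If $a=a_1\otimes a_2$ has nonzero total mass, the real zeros of $\hat a$ form a locally finite union of lines missing the origin. Condition (i) then holds for every $s$.

**Unknown noise.** Suppose that, given $f$, the recorded pixels are independent with means $I_n$, and that all their moments are finite. The moments in (ii) are unchanged, as in blind-spot denoising [20]. So the model is identified without knowing the noise law.

**Point sampling.** Here Theorem 1 has a short explanation. Let $M$ be the difference of the $k$-th moment functions of two isotropic models with equal LR moments. Identify $\mathbb Z^2$ with $\mathbb Z[i]$. For a tuple $n$ of distinct pixels and a Gaussian integer $z\ne0$, isotropy gives $M(|z|n)=M(zn)=0$.

There are order $R^2/\sqrt{\log R}$ distinct values $|z|\le R$, while a nonzero entire function of exponential type has $O(R)$ zeros in $[0,R]$. Hence $M$ vanishes on a dense set of lines. For a box or bicubic kernel this argument fails, because $a*f$ need not be isotropic.

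**Without a band limit.** Take two isotropic Gaussian fields with equal variance and different covariances supported in $\{|x|<1\}$. Their point samples have the same law. Some regularity assumption is therefore necessary.

## 4 Conclusion

For band-limited images and the usual downsampling kernels, full rotation symmetry determines the continuous image law from LR data, while finite rotation symmetry leaves a worst-case error floor. The information is expensive to extract: under point sampling, even linear upsampling needs $\exp(\Theta(s^2\sqrt{\log s}))$ pixels in the worst case.

The results assume exact symmetry and an exact band limit, and we report no experiments. Corollary 1 gives no rate or efficient algorithm. Sharp sample sizes for nonlinear upsamplers and for anisotropic kernels remain open.

## Supplementary Material

### A Proof of Theorem 1

**Lemma 1.** *For each $d$ there is an integer $Q$ with the following property. Let $P$ be a real polynomial of degree at most $D_j$ in its $j$-th variable, with $D_j\ge1$. Divide $[0,1]^d$ into equal closed cells, $QD_j$ along axis $j$. If at least half the cells contain a point where $|P|\le\eta$, then*
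$$\max_{[0,1]^d}|P|\le Q^{D_1+\dots+D_d}\,\eta .$$

*Proof.* By enlarging $\eta$ slightly and passing to a limit, we may assume strict inequality at the given points. We may then also add a small linear function to $P$.

A *grid flat* is obtained by fixing the coordinates outside a nonempty index set $E$ at grid values. By Sard's theorem, we may assume that the restriction of $P$ to each grid flat has only nondegenerate real critical points. The multihomogeneous Bézout bound allows at most $|E|!\prod_{j\in E}D_j$ of them. For each $E$ there are $\prod_{j\notin E}(QD_j+1)$ flats.

Mark all these critical points. Also mark the at most $2D_j$ solutions of $|P|=\eta$ on each grid line in direction $j$. In total at most $C_dQ^{d-1}\prod_jD_j$ points are marked, and each lies in at most $2^d$ of the $Q^d\prod_jD_j$ cells. For large $Q$, at most a quarter of the cells contain a marked point.

On any other cell, $P$ attains its maximum and minimum at vertices. The union of the edges is connected and avoids $\{|P|=\eta\}$. So if such a cell has one point with $|P|<\eta$, then $|P|<\eta$ on the whole cell. Thus $\{|P|\le\eta\}$ has measure at least $1/4$ in the cube.

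Remez's inequality states that a univariate polynomial of degree $D$, bounded by $\eta$ on a subset of $[0,1]$ of measure $b$, is bounded by $(4/b)^D\eta$ on $[0,1]$. A subset of the cube of measure $b$ has one-dimensional slices of length at least $b/2$ over a base of measure at least $b/2$. Applying these two facts one variable at a time proves the lemma, provided also $Q\ge2^{d+4}$. ∎

**Proof of Theorem 1.** Clearly (ii) implies (iii). If (i) fails at radius $\rho$, take $f(x)=\cos(\rho\,e\cdot x+\phi)$ with independent uniform direction $e$ and phase $\phi$. Its LR image equals that of $f=0$. So (iii) implies (i).

Assume (i), and take two isotropic models with the same moments in (ii). Fix $k$, and let $M(x_1,\dots,x_k)$ be the difference between their values of $\mathbb E\prod_if(x_i)$. Rotations act diagonally on $\mathbb R^{2k}$. The function $M$ is bounded and rotation invariant, and its spectrum lies in $B_\tau^k$. It therefore extends to an entire function with
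$$|M(z)|\le\|M\|_\infty\exp\Big(\tau\sum_i|\mathrm{Im}\,z_i|\Big).$$
By hypothesis, $G=a^{\otimes k}*M$ vanishes at all tuples of distinct lattice points. We first show that $G=0$.

*Step 1: growth in the angle.* Put
$$F(\theta,x)=G(R_\theta x)=\int M(x-R_{-\theta}u)\,da^{\otimes k}(u).$$
Since $a$ has compact support, $F$ is entire. For every $b$ there is $A_b$ such that
$$|F(\theta,x)|\le A_b\,e^{2k\tau\|x\|_\infty}\qquad(\theta\in\mathbb C,\ |\theta|\le b,\ x\in\mathbb C^{2k}).\tag{3}$$
The exponential rate does not depend on $b$. This will allow polynomial approximation of much lower degree in $\theta$ than in $x$.

Set $d=2k+1$, take $Q$ from Lemma 1, and put $\sigma=(2Q)^d$. Fix an integer $K$ with $e^{2k\tau\sigma}\le2^K$, and put $w=1/(QK)$. Let $\Lambda$ be a positive integer, chosen below, and let $\rho\to\infty$ through multiples of $\Lambda$.

We study $F_\rho(\theta,u)=F(\theta,\rho u)$ on $[0,1]^d$. Use the cells of Lemma 1 with degree $L=\rho/\Lambda$ in $\theta$ and degree $D=K\rho$ in each coordinate of $u$. A cell has angular width $\Lambda/(Q\rho)$, and has side $w$ in the variable $x=\rho u$.

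*Step 2: most cells contain a zero.* Let $U_\Lambda$ be the set of $(\theta,u)\in(0,1)^d$ satisfying two conditions:

- the points $u_1,\dots,u_k\in\mathbb R^2$ are distinct;
- every point of $\mathbb R^{2k}/\mathbb Z^{2k}$ is at distance less than $w/4$ from the segment $\{hJR_\theta u:0\le h\le\Lambda/Q\}$.

These sets are open and increase with $\Lambda$. By Kronecker's theorem their union has full measure. Fix $\Lambda$ with $|U_\Lambda|>1/2$. For large $\rho$, more than half the cells lie in a fixed compact subset of $U_\Lambda$.

Take such a cell, with least angle $\theta_0$ and spatial centre $u_0$. Uniformly for $0\le h\le\Lambda/Q$,
$$R_{\theta_0+h/\rho}(\rho u_0)=\rho R_{\theta_0}u_0+hJR_{\theta_0}u_0+O(1/\rho).$$
Hence there are an angle $\theta$ in the cell and $n\in\mathbb Z^{2k}$ with $|R_\theta(\rho u_0)-n|<w/2$. For large $\rho$ the points $n_1,\dots,n_k$ are distinct. So $(\theta,R_{-\theta}n/\rho)$ is a zero of $F_\rho$ in the cell.

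*Step 3: polynomial approximation.* Let $P$ be the Taylor polynomial of $F_\rho$ at the origin with the degrees above. Apply Cauchy's estimates and (3) on the polydisc with radius $b=\sigma^{K\Lambda}$ in $\theta$ and radius $\sigma$ in the other variables. Since $b^{-L}=\sigma^{-D}$,
$$\max_{[0,1]^d}|F_\rho-P|\le Ce^{2k\tau\sigma\rho}\sigma^{-D}\le C\,2^D(2Q)^{-dD}=:\eta,$$
with $C$ independent of $\rho$. By Step 2, Lemma 1 and $L\le D$,
$$\max_{[0,1]^d}|F_\rho|\le(1+Q^{dD})\eta\longrightarrow0 .$$
Taking $\theta=0$ shows that $G$ vanishes on the positive orthant. By analyticity, $G=0$.

*Step 4: removing the kernel.* The support of $\hat M$ now lies in the zero set of $\prod_i\hat a(\xi_i)$. This support is rotation invariant. If it contained a point $\xi$, then $\prod_i\hat a(R_\theta\xi_i)=0$ for all $\theta$. The factors are analytic in $\theta$, so one of them would vanish identically, contrary to (i).

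Thus $M=0$ for every $k$. By (1), the finite-dimensional distributions have moment generating functions near the origin, so they are determined by their moments. The two models coincide. ∎

### B Proof of Corollary 1

Let $X$ be the set of real functions bounded by $1$ with spectrum in $B_\tau$. By Bernstein's inequality and the Arzelà–Ascoli theorem, $X$ is compact under locally uniform convergence. Let $V\subset C(X)$ be the span of the constants and the products of distinct LR pixels. A bar denotes averaging over rotations.

For each $\ell\in C(X)$, the function $\bar\ell$ lies in the closure of $\{\bar p:p\in V\}$. Otherwise the Hahn–Banach theorem gives a signed measure that annihilates every $\bar p$ but not $\bar\ell$. Its rotation average is nonzero and annihilates $V$, so it has total mass zero. The normalized positive and negative parts of this average are distinct isotropic models with equal moments in (ii). This contradicts Theorem 1.

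Consequently, for every $\eta>0$ there is $p\in V$ such that
$$|\mathbb E\ell(f)-\mathbb Ep(I)|\le\eta\quad\text{for all bounded isotropic models with factor }s.\tag{4}$$

Enumerate the polynomials with rational coefficients in $x$ and finitely many pixels as $\Phi_1,\Phi_2,\dots$. By the Stone–Weierstrass theorem, $\inf_j\mathcal R(\Phi_j)=\mathcal R^*$ for each bounded model. For $j\le m$, apply (4) to the loss of $\Phi_j$ with $\eta=1/m$. This gives polynomials $p_{jm}$, all bounded on $X$ by some $b_m$.

Let $m=m(N)\to\infty$ so slowly that $mb_m/\sqrt N\to0$. Choose the index $j\le m$ that minimizes the empirical mean of $p_{jm}$. Then
$$\mathbb E\,\mathcal R(\hat\Phi_N)\le\min_{j\le m}\mathcal R(\Phi_j)+\frac2m+\frac{2mb_m}{\sqrt N}\longrightarrow\mathcal R^*.\qquad∎$$

### C Proof of Theorem 2

The image will be one strong wave plus a faint watermark. In each orientation, the watermark lists two aliases of the wave. The two models differ in whether the first or the second entry is correct.

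Replacing $t$ by a multiple, assume $t=4q$ with $q\ge2$. For $0\le j<q$, put $A_j=R_{2\pi j/t}$, and let $S_jg$ be the LR image of $g\circ A_j$. The LR image of a finite sum of waves determines its complex amplitude at each frequency modulo $2\pi\mathbb Z^2$. Also, $\hat a\ne0$ almost everywhere, because $\hat a$ is analytic.

*Step 1: the wave.* Let $v(x)=\frac12\mathrm{Re}(\zeta e^{i\xi\cdot x})$, with $(\zeta,\xi)$ uniform on $\{|\zeta|\le1\}\times B_\tau$. Write
$$A_j^{-1}\xi=\omega+2\pi k,\qquad\omega\in(-\pi,\pi)^2,\quad k\in\mathbb Z^2.$$
Replace $(\zeta,\xi)$ by $(\bar\zeta,-\xi)$ if necessary, so that $\omega_1>0$.

Knowing $S_jv$ is almost surely equivalent to knowing $\omega$ and $z=\zeta\,\hat a(\omega+2\pi k)$. The label $k=k_j(v)$ ranges over a finite set, and together with $S_jv$ it determines $v$. The joint density of $(\omega,z,k)$ is proportional to
$$|\hat a(\omega+2\pi k)|^{-2}\,\mathbf 1\{|z|\le|\hat a(\omega+2\pi k)|,\ |\omega+2\pi k|\le\tau\}.\tag{5}$$

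For each $j$, independently given $v$, draw $v_j$ from the conditional law of $v$ given $S_jv$. Then $(v,v_j)$ is exchangeable and $S_jv_j=S_jv$. By isotropy,
$$\gamma=\mathbb E\int_{[0,1]^2}|(v-v_j)(A_jx)|^2dx$$
depends only on $s$ and $a$. It is positive. Indeed, since $s>1$, both labels $0$ and $-e_1$ have positive density for almost all $\omega$ near $(\pi,0)$ and small $|z|$.

By (5), the phase of $\zeta$ is uniform and independent of $|\zeta|$, $\xi$ and all the labels jointly.

*Step 2: storing a bit.* Choose $\nu_0$ near $(\pi,0)$ and put $\nu_1=\nu_0-2\pi e_1$, so that both lie in $B_\tau$. A *register hidden from $i$* stores a bit $\beta$ as the wave
$$\alpha_\beta\cos(A_i\nu_\beta\cdot x+\phi),\qquad\alpha_0|\hat a(\nu_0)|=\alpha_1|\hat a(\nu_1)|>0,$$
with an independent uniform phase $\phi$. The law of its image under $S_i$ does not depend on $\beta$.

We use finitely many registers, each with its own $\nu_0$, and one pilot wave with fixed frequency and independent uniform phase. Choose these frequencies generically. Then $\hat a$ is nonzero at all their $C_t$-rotates. These rotates are distinct modulo $2\pi\mathbb Z^2$, except that $B\nu_0\equiv B\nu_1$ within a register when $B\in C_4$. To see this, note that $B-B'$ is invertible for distinct rotations, and that $Be_1\in\mathbb Z^2$ only for $B\in C_4$. The frequency of $v$ almost surely causes no further coincidence.

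*Step 3: the two models.* Encode the following messages as bit strings of a fixed length:
$$m_j^0=(k_j(v),k_j(v_j)),\qquad m_j^1=(k_j(v_j),k_j(v)).$$
In model $b\in\{0,1\}$, independently for each $j$, draw strings indexed by $i\ne j$, uniformly subject to their sum modulo $2$ being $m_j^b$. Call them the shares of $m_j^b$. Store share $i$ in registers hidden from $i$.

Let $u$ be the sum of $v$, the registers and the pilot. Scale the registers and the pilot so that
$$|u-v|\le\eta:=\min(1/2,\sqrt\varepsilon,\sqrt\gamma/4).$$
Put $f=u\circ A$, with $A$ independent and uniform on $\{A_j,A_jJ:0\le j<q\}$.

Given all amplitudes and frequencies, the phases are independent and uniform. Thus the law of $u$ is stationary and invariant under $x\mapsto-x$. It follows that $f$ is bounded, stationary and $C_t$-invariant.

*Step 4: equality of the LR laws.* Fix $j$. Overwriting the registers hidden from $j$ with zeros does not change the law of $S_ju$. This erases one share of each message other than $m_j^b$. The remaining shares of those messages are uniform and independent of $v$ and of the shares of $m_j^b$.

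The law of $S_ju$ is therefore determined by that of $(S_jv,m_j^b)$. By exchangeability, this law is the same for both $b$. Since $a$ has quarter-turn symmetry, replacing $A_j$ by $A_jJ$ only permutes the pixels. So the two LR laws agree.

*Step 5: the risks.* The pilot reveals $A$, and hence its index $j$. The LR image also reveals $S_jv$ and every register not hidden from $j$, hence the whole message $m_j^b$. Let $V_0(I)$ and $V_1(I)$ be the waves decoded from its first and second entries, composed with $A$.

In model $b$ we have $|f-V_b(I)|\le\eta$, so the Bayes risk is at most $\varepsilon$. Under the common LR law, $\mathbb E\int_{[0,1]^2}|V_0-V_1|^2=\gamma$. The triangle inequality gives
$$\sqrt{\mathcal R_0(\Phi)}+\sqrt{\mathcal R_1(\Phi)}\ge\sqrt\gamma-2\eta\ge\sqrt\gamma/2 .$$
The theorem follows with $c=\gamma/16$. ∎

### D Proof of Theorem 3

#### D.1 Arithmetic and potential estimates

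Let $\mathcal B$ be the set of positive integers that are sums of two squares. We use Landau's theorem and the standard upper sieve bound (see [18]):
$$\#(\mathcal B\cap[1,x])\sim\frac{\kappa x}{\sqrt{\log x}},\qquad\#(\mathcal B\cap[x,x+y])\le\frac{Cy}{\sqrt{\log y}}\quad(x\ge0,\ y\ge2).\tag{6}$$

Fix $\delta\in(0,1)$, and then a small $\alpha>0$ depending on $\delta$. All limits are taken as $\tau\to\infty$ with these parameters fixed. Put
$$\lambda=\frac{\tau^2\sqrt{2\log\tau}}{8\kappa},\qquad W=\frac{\tau\sqrt{2\log\tau}}{2\kappa\alpha},\qquad m=\#(\mathcal B\cap[1,W^2]).$$
By (6),
$$\alpha m\sim\tau W/2=2\lambda/\alpha.\tag{7}$$
Theorem 3 is the assertion that $\log N(s,\varepsilon)\sim2\lambda$.

Let $\rho_u=\sqrt{1-u^2}$, and let $\omega_u$ be the arcsine probability measure on $[-\rho_u,\rho_u]$. The measure $\mu_\alpha=\int_0^\alpha\omega_u\,du$ has mass $\alpha$ and density
$$\frac1\pi\arcsin\min\Big(1,\frac{\alpha}{\sqrt{1-y^2}}\Big)\le\frac12,$$
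with equality for $\rho_\alpha\le|y|<1$.

On the real line, the potential $\int\log|y-y'|\,d\omega_u(y')$ equals $\log(\rho_u/2)+\operatorname{arccosh}\max(1,|y|/\rho_u)$. So the potential $U_\alpha$ of $\mu_\alpha$ attains its minimum over $[-1,1]$ at every point of $[-\rho_\alpha,\rho_\alpha]$, and its maximum at $\pm1$. The difference is
$$g(\alpha)=\int_0^\alpha\operatorname{artanh}u\,du,\qquad\frac{\alpha^2}2\le g(\alpha)\le\frac{\alpha^2}{2(1-\alpha^2)}.\tag{8}$$

**Lemma 2.** *Let $y_j\in[-1,1]$, and suppose that $m^{-1}\sum_j\delta_{y_j}$ converges weakly to a measure with bounded density and potential $U$. Then:*

*(a) $\sum_j\log|y-y_j|\le m(U(y)+o(1))$ locally uniformly in $\mathbb C$. This remains true, uniformly, if any one term is omitted.*

*(b) $\sum_{y_j\ne y}\log|y-y_j|\ge m(U(y)-o(1))$, uniformly over those $y\in[-1,1]$ that satisfy, with a fixed $C$,*
$$n_y(u):=\#\{j:0<|y-y_j|\le u\}\le\frac{CuW^2}{\sqrt{\log(2+uW^2)}}\qquad(u>0).$$

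*Proof.* Replace $\log|\cdot|$ by $\log\max(|\cdot|,\eta)$. For fixed $\eta$, the normalized sums converge locally uniformly. As $\eta\to0$, their limits tend uniformly to $U$, because the density is bounded. Truncation only increases the sums, and one truncated term is $o(m)$. This proves (a).

In (b), truncation changes the sum by $\int_0^\eta n_y(u)\,du/u$. For large $\tau$ this is at most $C'\eta m$, with $C'$ independent of $\eta$. Now let $\eta\to0$. ∎

#### D.2 Upper bound

**Lemma 3.** *For large $\tau$ there are coefficients $\ell_n(r)$, for $n\in\mathcal B\cap[1,W^2]$ and $0\le r\le W$, such that*
$$\sum_n|\ell_n(r)|\le e^{(1+4\delta)\lambda},\qquad\Big|h(r)-\sum_n\ell_n(r)h(\sqrt n)\Big|\le e^{-\lambda}$$
*for every even entire function $h$ with $|h(z)|\le e^{\tau|\mathrm{Im}\,z|}$.*

*Proof.* Use the variable $y=1-2r^2/W^2$. By (6), the counting measure of the nodes $1-2n/W^2$, divided by $m$, tends to $dy/2$ on $[-1,1]$. Put $\alpha'=(1+\delta)\alpha$. Since $\mu_{\alpha'}\le dy/2$, we can thin the nodes, on a slowly refined partition, to a set $Y$ whose counting measure divided by $m$ tends to $\mu_{\alpha'}$.

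Let $\ell_n$ be the Lagrange basis polynomials of $Y$ in the variable $y$, with $\ell_n=0$ at unused nodes. Apply Lemma 2(a) to their numerators and Lemma 2(b) to their denominators. The hypothesis of (b) follows from the sieve bound in (6). We obtain
$$\sum_n|\ell_n|\le\exp\big(m(g(\alpha')+o(1))\big)\quad\text{on }[-1,1].$$
For small $\alpha$, (7) and (8) give the first assertion.

As a function of $y=\cos\phi$, the function $h(r)=h(W\sin(\phi/2))$ is entire. On the ellipse $|\mathrm{Im}\,\phi|=\sigma$ it is bounded by $\exp(\tau W\sinh(\sigma/2))$. Truncating its Chebyshev series at degree $d=|Y|-1\sim(1+\delta)\tau W/2$ leaves an error of at most
$$\frac{2}{e^\sigma-1}\exp\big(\tau W\sinh(\sigma/2)-d\sigma\big).$$
Choose $\sigma=\sigma(\delta)>0$ with $\sinh(\sigma/2)\le(1+\delta/2)\sigma/2$. For large $\tau$ the error is at most $e^{-\delta\sigma\tau W/5}$. Since $\tau W=4\lambda/\alpha$, this is at most $e^{-10\lambda}$ for small $\alpha$. The interpolation error is then at most $(1+\sum_n|\ell_n|)e^{-10\lambda}\le e^{-\lambda}$. ∎

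For a model in $\mathcal T_s$, write $c(|x|)=\mathbb Ef(0)f(x)$. By Bochner's theorem, $c(r)$ is a mixture of Bessel functions $J_0(\rho r)$ with $\rho\le\tau$ and total mass at most $\sqrt3$. So Lemma 3 applies to $c/\sqrt3$.

For each node $n$, choose $k\in\mathbb Z^2$ with $|k|^2=n$. Estimate $c(\sqrt n)$ by averaging $I_0I_k$ over $N_1=\lceil e^{(2+10\delta)\lambda}\rceil$ independent images. Each estimate is unbiased and has variance at most $3/N_1$. Lemma 3 yields an estimate $\hat c$ with
$$\sup_{0\le r\le W}\mathbb E|\hat c(r)-c(r)|\le\sqrt3\,(e^{-\lambda}+e^{-\delta\lambda}).$$

The risk of (2) at the position $x$ is
$$c(0)-2\sum_nw_nc(|x-n|)+\sum_{n,n'}w_nw_{n'}c(|n-n'|).$$
Minimize this expression over $\|w\|_2\le2$, with $\hat c$ in place of $c$. The expected excess risk tends to zero uniformly over $\mathcal T_s$. At most $(m+1)N_1$ pixels are read. Since $\delta$ is arbitrary, $\log N(s,\varepsilon)\le(2+o(1))\lambda$.

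#### D.3 Lower bound

We construct a covariance perturbation that has constant size inside a pixel and is almost invisible on the grid.

**Lemma 4.** *There are absolute constants $c_*,C_*>0$ with the following property. For each $\delta$ and all large $\tau$, there is a real radial function $H(x)=\int e^{i\xi\cdot x}\psi(\xi)\,d\xi$ such that:*

*(a) $\psi$ is supported in $B_{(1+3\delta)\tau}$ and $\|\psi\|_1\le C_*$;*

*(b) $H(x)\ge c_*|x|^2$ for $|x|\le1/2$;*

*(c) $H(n)=0$ for $n\in\mathbb Z^2$ with $|n|\le\tau$, and $\sum_{n\in\mathbb Z^2}H(n)^2\le e^{-(2-o(1))\lambda}$.*

*Proof.* The constants $C,C_1,c_0,c_1$ below are absolute.

*Step 1: the zeros.* Put
$$v(z)=W^2\sin^2(z/W),\qquad y(z)=\cos(2z/W)=1-2v(z)/W^2 .$$
Let $r_0=\frac W2\arcsin\alpha$ and $\beta=\alpha^{-1}\arcsin\alpha$. Then $y(r_0)=\rho_\alpha$, and $r_0>\tau$ for large $\tau$.

Consider the points $y(\sqrt n)$ with $n\in\mathcal B$ and $\sqrt n\le r_0$. Their counting measure, divided by $m$, tends to a measure $\mu$ on $[\rho_\alpha,1]$. Its density at $y=\cos\phi$ is $\phi/(2\sin\phi)\le\beta/2$. Hence $\mu'=\beta\mu_\alpha-\mu$ is nonnegative and has density at most $1$.

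For each integer $1\le i\le m\mu'([-1,1])$, add a point $y$ with $\mu'([y,1])=i/m$. Write the original and added points as $y_j=y(r_j)$, with $j\ge1$ and $0<r_j\le\pi W/2$. Put $v_j=v(r_j)$, so that $(2/\pi)^2r_j^2\le v_j\le r_j^2$.

The counting measure of the $y_j$, divided by $m$, tends to $\beta\mu_\alpha$. At most $2mr^2/W^2$ added points have $r_j\le r$. Together with (6), this gives, for large $\tau$,
$$r_j\ge1,\qquad\#\{j:r_j\le r\}\le\frac{Cr^2}{\sqrt{\log(2+r)}}.\tag{9}$$
Since $\log(W/\tau)=O(\log\log\tau)$, partial summation yields
$$\sum_jv_j^{-2}\le C,\qquad\sum_{r_j>\tau}v_j^{-1}=o(1),\qquad\sum_{r_j\le\tau}\log\Big(1+\frac{2W^2}{v_j}\Big)=o(\lambda).\tag{10}$$

Define
$$p(z)=\prod_j\Big(1-\frac{v(z)}{v_j}\Big)\prod_{r_j\le\tau}\Big(1+\frac{v(z)}{v_j}\Big).$$
Its degree in $y(z)$ is $(\beta\alpha+o(1))m$. By (7), its exponential type is $(\beta+o(1))\tau$. By (9) and (10), $p$ is bounded below on $[0,1/2]$ by a positive absolute constant.

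*Step 2: the size of $p$.* Work in the strip $|\mathrm{Im}\,z|\le1$, and write $r=|\mathrm{Re}\,z|$. There $\mathrm{Re}\,v\ge-2$ and $|v|\le2\min(|z|^2,W^2)$.

For $r_j\le\tau$, the two factors have product at most $1+|v|^2/v_j^2$ in modulus. For $r_j>\tau$, use
$$|1-v/v_j|^2\le(1+|v|^2/v_j^2)\,e^{4/v_j}.$$
Then (9), (10) and partial summation give
$$\log|p(z)|\le\sum_j\log\Big(1+\frac{|v|^2}{v_j^2}\Big)+o(1)\le C_1\Big(1+\frac{r^2}{\sqrt{\log(2+r)}}\Big).\tag{11}$$

The first product in $p$ equals $\prod_j(y(z)-y_j)/\prod_j(1-y_j)$. Apply Lemma 2(a) to the numerator. By (9), Lemma 2(b) applies to the denominator. The second product is at most $e^{o(\lambda)}$ in modulus, by (10). Throughout the strip, $y(z)$ is within $o(1)$ of $[-1,1]$. Hence (7) and (8) give
$$|p|\le e^{o(\lambda)}\ \text{ in the strip},\qquad|p|\le e^{-(1-o(1))\lambda}\ \text{ on }[r_0,\pi W/4].\tag{12}$$

*Step 3: localization.* Let $\operatorname{sinc}\zeta=\sin\zeta/\zeta$. For all real $x$ and all sufficiently small real $u$,
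$$|\operatorname{sinc}(x+iu)|\le e^{u^2}(1+x^2)^{-c_0}.$$
Near zero this follows from $\log\operatorname{sinc}\zeta=-\zeta^2/6+O(\zeta^4)$. Away from zero, the modulus is bounded both by a constant less than $1$ and by $2/|x|$.

For $\gamma>0$, put
$$K_\gamma=\lceil\delta^2\tau^2/\gamma\rceil,\qquad T_\gamma=\delta\tau/\gamma,\qquad w_\gamma(z)=\operatorname{sinc}(\delta\tau z/K_\gamma)^{K_\gamma}.$$
The function $w_\gamma$ has type $\delta\tau$ and is bounded by $1$ on $\mathbb R$. For bounded $\gamma$ and large $\tau$, it is at least $e^{-\gamma}$ on $[0,1/2]$, and in the strip
$$|w_\gamma(z)|\le e^\gamma\,(1+r^2/T_\gamma^2)^{-c_1\gamma T_\gamma^2}.\tag{13}$$
In particular, $|w_\gamma(z)|\le\exp(\gamma-c_1\gamma r^2/2)$ for $r\le T_\gamma$.

Set $\gamma_1=(4C_1+2)/c_1$, $\gamma_2=\gamma_1/\sqrt{\log\tau}$ and $T_i=T_{\gamma_i}$. Define
$$w=w_{\gamma_1}w_{\gamma_2},\qquad h(z)=z^2p(z)w(z),\qquad H(x)=h(|x|).$$
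Property (b) follows from the lower bounds on $p$ and $w$. We bound $pw$ in three ranges of the strip.

- For $r\le T_1$, (11) and (13) give $|pw|\le Ce^{-r^2}$.
- For $T_1\le r\le T_2$, they give $|pw|\le Ce^{-r^2/\sqrt{\log\tau}}\le Ce^{-r}$.
- For $r\ge T_2$, write $c_1\gamma_2T_2^2=c'\lambda$, where $c'>0$ depends only on $\delta$. For large $\tau$, (12) and (13) give
$$|pw|\le(1+r^2/T_2^2)^{-c'\lambda/2}\le r^{-6}(1+r^2/T_2^2)^{-c'\lambda/4}.\tag{14}$$

Thus $|h(z)|\le C(1+|z|)^{-4}$ in the strip. By Cauchy's estimates and the evenness of $h$, we get $\|(1-\Delta)H\|_{L^2(\mathbb R^2)}\le C$. The Cauchy–Schwarz inequality then gives $\|\psi\|_1\le C_*$.

For small $\alpha$, the type of $h$ is at most $(1+3\delta)\tau$. The entire extension of $H$ is $h(\sqrt{z_1^2+z_2^2})$, and $|\mathrm{Im}\sqrt{z_1^2+z_2^2}|\le|\mathrm{Im}\,z|$. The Paley–Wiener theorem completes (a).

By construction, $H(n)=0$ at lattice points with $|n|\le r_0$. By (12), the $O(W^2)$ lattice points with $r_0<|n|\le\pi W/4$ contribute at most $e^{-(2-o(1))\lambda}$ to the sum in (c). The ratio $W/T_2$ is an absolute constant times $1/(\alpha\delta)$. So for small $\alpha$, (14) gives $|H(n)|\le e^{-\lambda}|n|^{-4}$ at all remaining lattice points. This proves (c). ∎

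Consider the centred stationary Gaussian fields with covariances $C_\pm(x)=\int e^{i\xi\cdot x}\sigma_\pm(\xi)\,d\xi$, where
$$\sigma_\pm=\frac1{4\pi^3}\mathbf 1_{\{|\xi|\le\sqrt2\pi\}}+\frac{|\psi|\pm\psi}{4C_*}.$$
They are isotropic and have variance at most $1$, so they belong to $\mathcal T_{(1+3\delta)s}$. Their covariances differ by $H/(2C_*)$. The disc in the first term contains $[-\pi,\pi]^2$. Hence every covariance matrix of distinct pixels is at least $\pi^{-1}$ times the identity.

*The training data are almost indistinguishable.* Let $\Sigma_\pm$ be the covariance matrices of any $N$ training pixels, and put $E=\Sigma_+-\Sigma_-$. The sum of the two Kullback–Leibler divergences is
$$\tfrac12\operatorname{tr}(E\Sigma_-^{-1}E\Sigma_+^{-1})\le\tfrac{\pi^2}2\|E\|_F^2\le CN\sum_nH(n)^2 .$$
If $N\le e^{(2-\delta)\lambda}$, this tends to zero by (c). By Pinsker's inequality, so does the total variation distance.

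*The optimal upsamplers differ.* For large $\tau$, (c) shows that $(I_n)_{n\in\Omega}$ has exactly the same law in both models. Let $\Phi_\pm(I)(x)$ be the conditional mean of $f(x)$ given these pixels. It is linear and has variance at most $1$, so its weights have norm at most $\sqrt\pi<2$. It therefore belongs to the class (2), and the excess risk of any output $\Phi$ is its squared $L^2$ distance from $\Phi_\pm$.

Since $\mathbb E[\Phi_\pm(I)(x)\,I_0]=C_\pm(x)$, the Cauchy–Schwarz inequality gives
$$\mathbb E|\Phi_+(I)(x)-\Phi_-(I)(x)|^2\ge\frac{H(x)^2}{4C_*^2}.$$
By (b), the two excess risks of any output add up to at least a positive absolute constant, which we call $8\varepsilon_0$. Once the total variation distance is at most $1/2$, every learner has expected excess risk at least $2\varepsilon_0$ in one of the two models.

Thus $N((1+3\delta)s,\varepsilon)>e^{(2-\delta)\lambda}$ for $\varepsilon\le\varepsilon_0$ and large $s$. Rescaling $s$ and letting $\delta\to0$ gives $\log N(s,\varepsilon)\ge(2-o(1))\lambda$. Together with Sec. D.2, this proves Theorem 3. ∎

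## References

[1] Q. Xie, J. Fu, Z. Xu and D. Meng. Rotation equivariant arbitrary-scale image super-resolution. arXiv:2508.05160, 2025.

[2] Y. Chen, S. Liu and X. Wang. Learning continuous image representation with local implicit image function. *CVPR*, 2021.

[3] T. Cohen and M. Welling. Group equivariant convolutional networks. *ICML*, 2016.

[4] F. Tan, Q. Xie, Z. Xu and D. Meng. Aligning network equivariance with data symmetry: A theoretical framework and adaptive approach for image restoration. arXiv:2605.13744, 2026.

[5] D. Chen, J. Tachella and M. Davies. Equivariant imaging: Learning beyond the range space. *ICCV*, 2021.

[6] J. Tachella, D. Chen and M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. *JMLR*, 2023. arXiv:2203.12513.

[7] J. Scanvic, M. Davies, P. Abry and J. Tachella. Scale-equivariant imaging: Self-supervised learning for image super-resolution and deblurring. arXiv:2312.11232.

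[8] J. Tachella and M. Davies. Self-supervised learning from noisy and incomplete data. arXiv:2601.03244, 2026.

[9] A. Bora, E. Price and A. Dimakis. AmbientGAN: Generative models from lossy measurements. *ICLR*, 2018.

[10] T. Bendory, A. Jaffe, W. Leeb, N. Sharon and A. Singer. Super-resolution multi-reference alignment. arXiv:2006.15354, 2020.

[11] H. R. Künsch, E. Agrell and F. A. Hamprecht. Optimal lattices for sampling. *IEEE Trans. Inform. Theory* 51, 2005.

[12] J. Beck. On a lattice point problem of H. Steinhaus. *Studia Sci. Math. Hungar.* 24, 1989.

[13] Z. Wu. Compactly supported radial functions and the Strang–Fix condition. *Appl. Math. Comput.* 84, 1997.

[14] M. N. Kolountzakis and T. Wolff. On the Steinhaus tiling problem. *Mathematika* 46, 1999.

[15] Y. Yomdin. Remez-type inequality for discrete sets. *Israel J. Math.* 186, 2011.

[16] D. Coppersmith and T. J. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* 23, 1992.

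[17] E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187, 1996.

[18] J. Friedlander and H. Iwaniec. *Opera de Cribro*. American Mathematical Society, 2010.

[19] A. Shamir. How to share a secret. *Commun. ACM* 22, 1979.

[20] J. Batson and L. Royer. Noise2Self: Blind denoising by self-supervision. *ICML*, 2019.
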